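# Maximal theories of approximating multicones, stable bridges, and the Lipschitz maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the finite-dimensional notion of approximating multicone can be extended if it is to include the Mordukhovich cones, pass to cylinders, and satisfy a transversal intersection theorem. If the intersection must contain a nontrivial connected set through the base point, then for closed sets there is a largest such notion. It is Sussmann's WDC notion, up to arbitrarily small widenings of the polar cone. If the intersection must locally meet all small positive levels of every intersection positive functional, then for Borel sets there is again a largest notion. It is described by the stable bridges of a differential game, and it is strictly larger: a hyperplane can be an approximating cone to a Cantor set. If only nonseparation is required, there is no largest notion. The second notion gives a stronger transversality condition in the Lipschitz maximum principle, with a converse for Borel targets.

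*Key words:* maximum principle, set separation, approximating multicone, stable bridge

## 1 Introduction

The transversality condition of the maximum principle depends on a choice of first-order approximation to the target. Topological proofs use Boltyanskii cones and their relatives, whereas proofs by passage to the limit use Clarke or Mordukhovich cones. Sussmann [15] calls these two kinds of arguments "Type T" and "Type L." Bressan [3] showed that they cannot be freely mixed, by constructing two separated sets with strongly transversal Boltyanskii and Clarke cones.

In [15], Sussmann built a separation theory for Type L alone. Its objects, the *WDC approximating multicones*, are obtained by pushing Mordukhovich cones forward by Warga derivate containers. Two sets with strongly transversal WDC multicones are not separated, and their intersection even contains a Lipschitz arc. Along this arc a prescribed intersection positive functional takes all small positive values.

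This raises a question: *can the Type L theory be enlarged, and does it have a largest enlargement?* There is no formal reason to expect a largest one. Two approximations that are each compatible with all Mordukhovich cones might be incompatible with each other.

The answer depends on which conclusion of Sussmann's theorem is retained.

- If we retain the arc, or merely a nontrivial connected set, then for closed sets the WDC theory is already the largest, up to arbitrarily small widenings of the polar (Theorem 4.5).
- If we retain the assertion about small positive values, then for Borel sets there is a largest theory, that of *bridge pairs* (Theorem 4.4). It obeys the product rule and the chain rule, although neither is imposed. It exceeds the WDC theory on Cantor sets and on a semialgebraic surface in $\mathbb R^3$ (Examples 4.7 and 4.8).
- If we retain only nonseparation, there is no largest theory (Theorem 4.6).

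In §5 we obtain the corresponding maximum principle and its converse.

The closest earlier work is [15]. The known minimality properties of limiting normals (cf. Ioffe [5], Mordukhovich [9, §2.5]) compare constructions defined at every point of a set. Here a cone is attached to one point, and it may be much smaller than the Mordukhovich cone. Palladino and Rampazzo [11] introduced the QDQ cones, which are of Type T. Motta, Palladino and Rampazzo [10] gave sufficient conditions for a Clarke cone to be a QDQ cone. Bivas, Krastanov and Ribarska [1] proved intersection properties for uniform tangent sets in Banach spaces. These are sufficient conditions, whereas we seek conditions that are also necessary.

Our main tools are borrowed. Stable bridges and the alternative for closed targets are due to Krasovskii and Subbotin [7] (cf. Cardaliaguet [4] for a formulation by normals). We prove the version we need by Perron's method (cf. Ishii [6]). For Borel targets we apply Martin's determinacy theorem [8] to a game resembling Schmidt's [13]. Our Cantor set is an affine model of the blenders of Bonatti and Díaz [2].

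## 2 Preliminaries and background

**Notation.** The letters $X,Y$ denote Euclidean spaces, identified with their duals. We write $L^\dagger$ for the transpose of $L$, $\bar{\mathbb B}(r)$ for the closed ball of radius $r$ about $0$, and $d_S$ for the distance to $S$. Cones contain $0$ and need not be convex. Sets are always approximated at the origin.

**Normal cones.** For $w\in A$, let $N^B_wA$ be the polar of the Bouligand tangent cone. The Mordukhovich cone $N^{Mo}_wA$ consists of the limits of vectors $n_k\in N^B_{w_k}A$ with $A\ni w_k\to w$. We use three standard facts (cf. [12, 6.11, 6.28, 6.42]).

(N1) If $\Phi$ is $C^1$, $\Phi(A)\subseteq B$, and $n\in N^B_{\Phi(w)}B$, then $D\Phi(w)^\dagger n\in N^B_wA$.

(N2) If a $C^1$ function $\varphi$ has a local maximum on $A$ at $w$, then $\nabla\varphi(w)\in N^B_wA$. Every member of $N^B_wA$ arises from a $C^1$ function whose only maximum point on $A$ is $w$.

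(N3) If $A,B$ are closed and $N^{Mo}_wA\cap(-N^{Mo}_wB)=\{0\}$, then $N^{Mo}_w(A\cap B)\subseteq N^{Mo}_wA+N^{Mo}_wB$.

**WDC multicones.** Let a compact set $\Lambda$ of linear maps be a Warga derivate container of a set-valued map $F$ at $(0,0)$. We need only the following consequence of [15, Definitions 2.1, 2.2].

(W) For every neighborhood $\Omega$ of $\Lambda$, there is a continuous selection $f$ of $F$ on a ball about $0$, with $f(0)=0$, which is a uniform limit of $C^1$ maps $f_k$ with derivatives in $\Omega$.

A convex multicone $\mathcal C$ is a nonempty set of convex cones. Its polar $\mathcal C^\perp$ is the closure of the union of their polars. Put $p^\perp=\{v:p\cdot v\le0\}$. A *WDC approximating multicone* of $S$ is a multicone $\mathcal C=\{LD:L\in\Lambda,\ D\in\mathcal D\}$, where $F,\Lambda$ are as above, $K\ni0$ is a compact set with $F(K)\subseteq S$, and each $p^\perp$ with $p\in N^{Mo}_0K$ contains a member of the convex multicone $\mathcal D$. Then
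$$\mathcal C^\perp\supseteq\{q:L^\dagger q\in N^{Mo}_0K\text{ for some }L\in\Lambda\},\tag{1}$$
with equality if $\mathcal D=\{p^\perp:p\in N^{Mo}_0K\}$.

**Pairs and transversality.** A multicone enters the maximum principle only through its polar, and every closed cone $P$ is the polar of $\{p^\perp:p\in P\}$. We therefore work with ***pairs*** $(S,P)$, where $0\in S\subseteq X$ and $P\subseteq X$ is a closed cone. Put $P^\varepsilon=\{p:d_P(p)\le\varepsilon|p|\}$. A pair is

- a ***Mordukhovich pair*** if $S$ is closed and $P=N^{Mo}_0S$;
- a ***WDC pair*** if $P$ contains the polar of a WDC approximating multicone of $S$;
- a ***limiting WDC pair*** if $(S,P^\varepsilon)$ is a WDC pair for every $\varepsilon>0$.

We call $\mu\in X$ ***positive on*** $(P_1,P_2)$ if
$$p_i\in P_i,\quad \alpha\ge0,\quad p_1+p_2=\alpha\mu\quad\Longrightarrow\quad p_1=p_2=0,\ \alpha=0.\tag{2}$$
Two pairs in $X$ are ***strongly transversal*** if such a $\mu$ exists. By [15, Lemma 3.5], this is strong transversality of the multicones $\{p^\perp:p\in P_i\}$. It implies strong transversality of any multicones whose polars lie in the $P_i$.

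**Type L theories.** For strongly transversal pairs $(S_1,P_1)$, $(S_2,P_2)$, consider four intersection properties.

(NS) *Nonseparation:* $0$ is not isolated in $S_1\cap S_2$.

(LV) *Levels:* if $\mu$ is positive on $(P_1,P_2)$ and $U$ is a neighborhood of $0$, then $\mu\cdot(S_1\cap S_2\cap U)\supseteq[0,\delta]$ for some $\delta>0$.

(CN) *Connectedness:* the component of $0$ in $S_1\cap S_2$ is not $\{0\}$.

(LA) *Lipschitz arc:* $S_1\cap S_2$ contains a nonconstant Lipschitz arc starting at $0$.

**Definition 2.1** *A **Type L theory** with one of these properties is a class of pairs that contains all Mordukhovich pairs, contains $(\mathbb R\times S,\{0\}\times P)$ whenever it contains $(S,P)$, and in which any two strongly transversal members have that property.*

Theorem 3.14 of [15] asserts (LA) for strongly transversal WDC pairs.

## 3 Stable sets, bridges, and alternatives

**Stable sets.** Points of $\mathbb R\times X$ are written $(t,x)$, and $A_t=\{x:(t,x)\in A\}$. Let $\Gamma=\{(t,x):|x|\le4t\}$. A ***Hamiltonian*** is a positively homogeneous, $3$-Lipschitz function $H:X\to\mathbb R$. Its dual is $\hat H(q)=-H(-q)$.

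A closed set $A\subseteq\mathbb R\times X$ is $H$***-stable at*** $w\in A$ if
$$s+H(p)\le0\qquad\text{for all }(s,p)\in N^B_wA.$$
It is $H$-stable on $O$ if this holds at every point of $A\cap O$. When $O$ is open, the inequality extends to the Mordukhovich normals at those points.

**Lemma 3.1** *Let $H$ be a Hamiltonian, and let $A,B,A_k$ be closed.*

*(a) If $A\subseteq B$ and $A$ is $H$-stable at $w$, so is $B$. If $A$ contains all points of $w+\Gamma$ near $w$, then $A$ is $H$-stable at $w$.*

*(b) If $A$ is $H$-stable on a neighborhood of $w\in A\cap B$, and $B+\Gamma\subseteq B$, then $A\cap B$ is $H$-stable at $w$.*

*(c) Let each $A_k$ be $H$-stable on an open set $O$. Suppose that $A$ contains all cluster points of all sequences $w_k\in A_k$, and that $w\in O$ is the limit of one such sequence. Then $A$ is $H$-stable at $w$.*

*(d) Let $A$ be $H$-stable on $O\cap\{t>0\}$, where $O$ is an open neighborhood of the origin. If the origin lies in the closure of $A\cap\{t>0\}$, then $A$ is $H$-stable there.*

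*Proof.* (a) follows from (N1), since the polar of $\Gamma$ is $\{s+4|p|\le0\}$.

(b) Mordukhovich normals $(s',p')$ to $B$ satisfy $s'+4|p'|\le0$. If $(s,p)$ is normal to $A$ and $(-s,-p)$ is normal to $B$, then $4|p|\le s\le3|p|$, so $(s,p)=0$. Hence (N3) applies, and
$$s+s'+H(p+p')\le s+H(p)+s'+3|p'|\le0.$$

(c) Given $n\in N^B_wA$, take $\varphi$ from (N2) and a closed ball in $O$ centered at $w$. The maximum points of $\varphi$ on the part of $A_k$ in this ball converge to $w$. For large $k$, the gradients at these points are Bouligand normals to $A_k$. They converge to $n$.

(d) Take $(t_k,x_k)\in A$ tending to the origin, with $t_k>0$. Apply (b) and (c) to $A_k=A\cap\{t\ge t_k\}$. □

**Lemma 3.2** *Let $A$ be $H$-stable and $B$ be $G$-stable on $\{t<\tau\}$, where $H(p)+G(-p)>0$ for $p\ne0$. If $A\cap B\cap\{t\le\tau\}$ is compact and nonempty, then $A_\tau\cap B_\tau\neq\emptyset$.*

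*Proof.* Otherwise $t$ has a local maximum on $A\cap B$ at a point $w$ with $t<\tau$, so $(1,0)\in N^B_w(A\cap B)$. Suppose that $(s_1,p)\in N^{Mo}_wA$, $(s_2,-p)\in N^{Mo}_wB$, and $s_1+s_2\ge0$. Adding the stability inequalities gives $p=0$, and then $s_1=s_2=0$. This verifies the hypothesis of (N3) and contradicts its conclusion. □

**Bridges.** An $H$***-bridge of length*** $\tau>0$ is a compact set $W\subseteq\Gamma\cap\{t\le\tau\}$ that contains the origin and is $H$-stable on $\{t<\tau\}$. It ***ends in*** $S$ if $W_\tau\subseteq S$, and ***stays in*** $S$ if $W\subseteq\mathbb R\times S$.

By Lemma 3.1(b), any closed subset of $\{t\le\tau\}$ that contains the origin and is $H$-stable on $\{t<\tau\}$ becomes a bridge when intersected with $\Gamma$. All sections $W_t$, $0\le t\le\tau$, are nonempty, because $t$ cannot have a local maximum on $W$ before time $\tau$.

**Lemma 3.3** *Let $W$ be an $H$-bridge of length $\tau$, and let $\gamma>0$ be such that $H-\gamma|\cdot|$ is a Hamiltonian. Then the compact set*
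$$W^\gamma=\{(t,x+(\tau-t)e):(t,x)\in W,\ |e|\le\gamma\}$$
*is $(H-\gamma|\cdot|)$-stable on $\{t<\tau\}$ and is a neighborhood of the origin relative to $\{t\ge0\}$. Moreover $W^\gamma_0=\bar{\mathbb B}(\gamma\tau)$ and $W^\gamma_\tau=W_\tau$.*

*Proof.* If $(s,p)$ is a Bouligand normal to $W^\gamma$ at $(t,x+(\tau-t)e)$, then $(s-p\cdot e,p)\in N^B_{(t,x)}W$ by (N1). This gives stability. Since $\emptyset\ne W_t\subseteq\bar{\mathbb B}(4t)$, we have $W^\gamma_t\supseteq\bar{\mathbb B}(\gamma(\tau-t)-4t)$ for small $t\ge0$. The last assertions are clear. □

**The alternative for closed sets.**

**Lemma 3.4** *Let $H$ be a Hamiltonian, let $S$ be closed and nonempty, and let $\tau>0$.*

*(a) If no $H$-bridge of length $\tau$ ends in $S$, then some $\hat H$-bridge of length $\tau$ ends in $X\setminus S$.*

*(b) If no $H$-bridge of length $\tau$ stays in $S$, then there are $\delta\in\,]0,\tau]$ and a closed neighborhood $T\subseteq\{t\le\tau\}$ of the origin which is $\hat H$-stable on $\{d_S(x)<\delta\}$.*

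*Proof.* Put $\kappa=4$ in case (a) and $\kappa=0$ in case (b), and let
$$Z_\delta=\{(t,x):t\le\tau,\ d_S(x)\le\delta+\kappa(\tau-t)\}.$$
Among the closed subsets of $Z_\delta$ that are $H$-stable on $\{t<\tau\}$ there is a largest one, $E_\delta$, since the closure of their union is stable by Lemma 3.1(c). The $E_\delta$ decrease as $\delta\downarrow0$, and their intersection is stable for the same reason. By hypothesis this intersection cannot contain the origin. Fix $\delta\le\tau$ with $(0,0)\notin E_\delta$, and let $T$ be the closure of $\{t\le\tau\}\setminus E_\delta$. It is a neighborhood of the origin.

By Lemma 3.1(a), $E_\delta$ contains $\{t\le\tau,\ d_S(x)+4(\tau-t)\le\delta\}$. Therefore
$$d_S\ge\delta\quad\text{on }T_\tau.\tag{3}$$

We claim that $T$ is $\hat H$-stable on $\operatorname{Int}Z_\delta$. Otherwise there are $w\in T\cap\operatorname{Int}Z_\delta$ and $(s,q)\in N^B_wT$ with $-s+H(-q)<0$. Choose a $C^1$ function $\varphi$ with $\varphi(w)=0$, $\nabla\varphi(w)=(s,q)$, and $\varphi<0$ on $T\setminus\{w\}$. Choose a closed ball $D\subseteq\operatorname{Int}Z_\delta$ about $w$ on which $-\varphi_t+H(-\nabla_x\varphi)<0$. Finally choose $\eta>0$ with $\varphi<-\eta$ on $T\cap\partial D$, and put
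$$E'=E_\delta\cup(D\cap\{\varphi\ge-\eta\}).$$
A point of $E'\setminus E_\delta$ lies in $T$, and hence in the interior of $D$. Since $\nabla\varphi\neq0$ on $D$, every Bouligand normal to $E'$ at such a point is a nonnegative multiple of $-\nabla\varphi$. Thus $E'$ is $H$-stable on $\{t<\tau\}$, so $E'=E_\delta$. But $E'$ is a neighborhood of $w\in T$, a contradiction.

The claim and (3) prove (b). In case (a), $T$ contains $\{t<\tau,\ d_S(x)\ge\delta+4(\tau-t)\}$ and is $\hat H$-stable on this set by Lemma 3.1(a). So $T$ is $\hat H$-stable on all of $\{t<\tau\}$, and $T\cap\Gamma$ is the required bridge. □

**The alternative for Borel sets.**

**Lemma 3.5** *Let $H$ be a $2$-Lipschitz Hamiltonian, $S$ a Borel set, $\tau>0$, and $0<\gamma\le1$. Then some $(H-\gamma|\cdot|)$-bridge of length $\tau$ ends in $S$, or some $(\hat H-\gamma|\cdot|)$-bridge of length $\tau$ ends in $X\setminus S$.*

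*Proof.* Fix a finite set $V$ with $\bar{\mathbb B}(4)\subseteq V+\bar{\mathbb B}(\gamma/2)$. For $G\in\{H,\hat H\}$, call $A\subseteq V$ *$G$-good* if some $G$-bridge of length $1$ ends in $A+\bar{\mathbb B}(\gamma/2)$. Good sets are nonempty, and $V$ is good. By Lemma 3.4(a),
$$A\text{ is }H\text{-good, or }V\setminus A\text{ is }\hat H\text{-good}.\tag{4}$$

Put $h_k=2^{-k-1}\tau$ and consider the following game. In round $k=0,1,\dots$, Player I chooses an $H$-good set and Player II chooses an element $v_k$ of it. Player I wins if $\sum h_kv_k\in S$. This is a game of perfect information with finite sets of moves and a Borel winning set. By Martin's theorem [8], one player has a winning strategy.

If Player I does, the strategy gives a tree of finite words in $V$ such that the successors of each word form an $H$-good set and every branch has its sum in $S$.

Suppose that Player II does. At any position, the set $B$ of replies prescribed by the strategy meets every $H$-good set. Thus $V\setminus B$ is not $H$-good, and $B$ is $\hat H$-good by (4). For each reply, select one move of Player I that provokes it, and continue from the resulting position. This gives a tree with $\hat H$-good successor sets and all branch sums outside $S$.

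In either case let $G$ be the relevant Hamiltonian. For a word $\sigma=(v_0,\dots,v_{k-1})$ in the tree, choose a bridge $W(\sigma)$ showing that its successor set is $G$-good, and put
$$E(\sigma)=\Big(\sum_{i<k}h_i,\ \sum_{i<k}h_iv_i\Big)+h_kW(\sigma)^\gamma.$$
Since $h_k\gamma/2=h_{k+1}\gamma$, the last section of $E(\sigma)$ is covered by the first sections of the sets $E(\sigma v)$ belonging to its successors. Let $E$ be the closure of the union of all the $E(\sigma)$. This union is locally finite in $\{t<\tau\}$, so $E$ is $(G-\gamma|\cdot|)$-stable there by Lemmas 3.1(a) and 3.3. The set of branch sums is compact, and hence contains $E_\tau$. So $E\cap\Gamma$ is the required bridge. □

## 4 Bridge pairs, transversality, and maximal theories

**Bridge pairs.** For a closed cone $P$ and $0<\varepsilon\le1$, put
$$H_{P,\varepsilon}(p)=d_P(p)-\varepsilon|p|.$$

**Definition 4.1** *A pair $(S,P)$ is a **bridge pair** if, for every $\varepsilon\in\,]0,1]$ and all sufficiently small $\tau>0$, some $H_{P,\varepsilon}$-bridge of length $\tau$ ends in $S$. It is an **inner bridge pair** if the bridges can be chosen to stay in $S$.*

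For motivation, let $P$ be the polar of a closed convex cone $C$. Then $H_{P,\varepsilon}$ is the Hamiltonian of the game $\dot x=v+u$, in which an opponent chooses $v\in C\cap\bar{\mathbb B}(1)$ and we apply corrections $|u|\le\varepsilon$ (cf. [7,14]). The two definitions correspond to being in $S$ at a prescribed time and to remaining in $S$ until that time.

**Proposition 4.2** *The class of bridge pairs and the class of inner bridge pairs each have the following properties.*

*(a) If $(S,P)$ is a member, $P\subseteq P'$, and $S\cap U\subseteq S'$ for a neighborhood $U$ of $0$, then $(S',P')$ is a member.*

*(b) Every Mordukhovich pair is a member.*

*(c) If $(S_1,P_1)$ and $(S_2,P_2)$ are members, so is $(S_1\times S_2,P_1\times P_2)$.*

*(d) If $(S,P)$ is a member and $\Lambda$ is a Warga derivate container of $F$ at $(0,0)$, then $(F(S),P')$ is a member, where $P'=\{q:L^\dagger q\in P\text{ for some }L\in\Lambda\}$.*

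*In particular, by (1), both classes contain all WDC pairs.*

*Proof.* (a) holds because bridges lie in $\Gamma$ and $H_{P',\varepsilon}\le H_{P,\varepsilon}$.

(b) At points of $S$ near $0$, all Bouligand normals lie in $P^\varepsilon$. So $\mathbb R\times S$ is $H_{P,\varepsilon}$-stable near the origin. For small $\tau$, its intersection with $\Gamma\cap\{t\le\tau\}$ is a bridge.

(c) Let $W^i$ be $H_{P_i,\varepsilon/2}$-bridges of length $\tau$, and put $W=\{(t,x_1,x_2):(t,x_i)\in W^i,\ i=1,2\}$. This is an intersection of two cylinders. For $t<\tau$ their normals are $(s_1,p_1,0)$ and $(s_2,0,p_2)$, with $s_i+H_{P_i,\varepsilon/2}(p_i)\le0$. Two such normals are opposite only if both vanish. Now apply (N3) and the inequality
$$H_{P_1\times P_2,\varepsilon}(p_1,p_2)\le H_{P_1,\varepsilon/2}(p_1)+H_{P_2,\varepsilon/2}(p_2).$$
It follows that $W\cap\Gamma$ is the required bridge.

(d) The cone $P'$ is closed because $\Lambda$ is compact. Fix $\varepsilon'\in\,]0,1]$. By compactness there are $c>0$ and a compact neighborhood $\Omega$ of $\Lambda$ such that $d_P(L^\dagger q)\ge c$ whenever $L\in\Omega$, $|q|=1$, and $d_{P'}(q)\ge\varepsilon'/2$. Hence $d_P(L^\dagger q)\ge c\,H_{P',\varepsilon'/2}(q)$ for all $q$ and all $L\in\Omega$. Choose $\varepsilon$ with $\varepsilon\|L\|\le c\varepsilon'/2$ on $\Omega$. Then
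$$H_{P,\varepsilon}(L^\dagger q)\ge c\,H_{P',\varepsilon'}(q)\qquad(L\in\Omega).\tag{5}$$

Take $f,f_k$ from (W), and let $W$ be an $H_{P,\varepsilon}$-bridge of small length $\tau$. Put $A_k=\{(ct,f_k(x)):(t,x)\in W\}$, and define $A$ likewise using $f$. By (N1), a Bouligand normal $(s,q)$ to $A_k$ gives the normal $(cs,Df_k(x)^\dagger q)$ to $W$. So (5) shows that $A_k$ is $H_{P',\varepsilon'}$-stable on $\{t<c\tau\}$. The same holds for $A$ by Lemma 3.1(c). Thus $A\cap\Gamma$ is a bridge of length $c\tau$. It ends, or stays, in $F(S)$ if $W$ does so in $S$. □

In particular, both notions are invariant under $C^1$ changes of coordinates, so they make sense on manifolds.

**The directional open mapping property.**

**Theorem 4.3** *Let $(S,P)$ be a bridge pair, and suppose that $p\cdot y<0$ for all $p\in P\setminus\{0\}$. Then $ry\in S$ for all sufficiently small $r\ge0$.*

*Proof.* The function $d_P$ is positive on the compact set $\{|p|=1,\ p\cdot y\ge0\}$. So for some $c>0$ with $c|y|\le1$ we have $d_P(p)>c\,p\cdot y$ on the whole unit sphere. Consequently, for some $\varepsilon>0$, $H_{P,\varepsilon}(p)>c\,p\cdot y$ for all $p\ne0$. The line $\{(t,cty):t\in\mathbb R\}$ is $G$-stable for $G(q)=c\,q\cdot y$. By Lemma 3.2, $c\tau y\in W_\tau$ for every $H_{P,\varepsilon}$-bridge $W$ of length $\tau$. □

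**The largest theory with the level property.**

**Theorem 4.4** *(a) The bridge pairs form a Type L theory with* (LV).

*(b) Suppose that $S$ is Borel and $(S,P)$ is not a bridge pair. Then there is a compact set $T\subseteq\mathbb R\times X$, containing the origin, such that $(1,0)$ is positive on $(N^{Mo}_0T,\{0\}\times P)$ and $T_{\tau_j}\cap S=\emptyset$ for a sequence $\tau_j\downarrow0$.*

*Consequently, in any Type L theory with* (LV), *every member whose set is Borel is a bridge pair.*

*Proof.* (a) By Proposition 4.2, only (LV) needs proof. Let $\mu$ be positive on $(P_1,P_2)$. Map $(S_1\cap U)\times S_2$ by $(x_1,x_2)\mapsto(\mu\cdot x_1,x_1-x_2)$. The image forms a bridge pair with the cone
$$\{(s,q):s\mu+q\in P_1,\ -q\in P_2\}.$$
By (2), every nonzero member of this cone has $s<0$. By Theorem 4.3, the image contains $(r,0)$ for all small $r\ge0$. This is (LV).

(b) There is an $\varepsilon\in\,]0,1]$ such that, for arbitrarily small $\tau$, no $H_{P,\varepsilon}$-bridge of length $\tau$ ends in $S$. For each such $\tau$, apply Lemma 3.5 with $\gamma=\varepsilon/4$ and $H=H_{P,3\gamma}$. We obtain an $(\hat H-\gamma|\cdot|)$-bridge $W$ ending in $X\setminus S$. Put
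$$G(q)=\hat H(q)-2\gamma|q|=\gamma|q|-d_P(-q),$$
$$E(\tau)=W^\gamma\cup\Big(\big((\{\tau\}\times W_\tau)+\Gamma\big)\cap\{t\le2\tau\}\Big).$$
By Lemmas 3.1(a) and 3.3, $E(\tau)$ is $G$-stable on $\{t<2\tau\}$. It is a compact neighborhood of the origin relative to $\{t\ge0\}$, its diameter is $O(\tau)$, and its section at time $\tau$ misses $S$.

Choose such lengths $\tau_j$ recursively, with $2\tau_{j+1}<\tau_j$ and $E(\tau_{j+1})\subseteq E(\tau_j)$. Let
$$T=\{(0,0)\}\cup\bigcup_{j\ge1}\big(E(\tau_j)\cap\{t\ge2\tau_{j+1}\}\big).$$
Then $T$ is compact and $T_{\tau_j}\cap S=\emptyset$. The last section of piece $j+1$ is contained in piece $j$. So every point of $T$ with $0<t<2\tau_1$ belongs to a piece $j$ for which $t<2\tau_j$. By Lemma 3.1(a,b), $T$ is $G$-stable at these points. By Lemma 3.1(d), it is $G$-stable at the origin too.

Now suppose that $(s,q)\in N^{Mo}_0T$, $p\in P$, and $(s,q)+(0,p)=(\alpha,0)$ with $\alpha\ge0$. Then
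$$0\ge s+G(q)=\alpha+\gamma|p|,$$
so $\alpha$, $p$, $s$, $q$ all vanish. This proves (b). Finally, $(T,N^{Mo}_0T)$ and $(\mathbb R\times S,\{0\}\times P)$ violate (LV), which gives the last assertion. □

**The largest theory with connected intersections.**

**Theorem 4.5** *(a) The limiting WDC pairs are exactly the inner bridge pairs. They form a Type L theory with* (LA), *and hence with* (CN).

*(b) Suppose that $S$ is closed and $(S,P)$ is not a limiting WDC pair. Then there is a Mordukhovich pair $(T,N^{Mo}_0T)$ in $\mathbb R^2\times X$, strongly transversal to $(\mathbb R^2\times S,\{0\}\times P)$, such that the origin is a component of $T\cap(\mathbb R^2\times S)$.*

*Consequently, in any Type L theory with* (CN) *or* (LA), *every member whose set is closed is a limiting WDC pair.*

*Proof.* (a) Let $W$ be an $H_{P,\varepsilon}$-bridge staying in $S$. Take $K=W$ and $F(t,x)=x$ in the definition of a WDC multicone. By (1), we obtain one whose polar is $\{q:(0,q)\in N^{Mo}_0W\}$. This polar lies in $P^\varepsilon$ by stability. So inner bridge pairs are limiting WDC pairs.

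Conversely, a point of the cone $P^\varepsilon$ nearest to $p$ has norm at most $|p|$. Hence $H_{P,2\varepsilon}\le H_{P^\varepsilon,\varepsilon}$ for $\varepsilon\le1/2$. Since WDC pairs are inner bridge pairs, so are limiting WDC pairs.

If $\mu$ is positive on $(P_1,P_2)$, then by compactness it is positive on $(P_1^\varepsilon,P_2^\varepsilon)$ for small $\varepsilon$. So (LA) follows from [15, Theorem 3.14]. Proposition 4.2 supplies the other requirements of Definition 2.1.

(b) We introduce a coordinate $z$ that is allowed to vary only away from $S$. A bridge staying in $S$ can be truncated to any shorter length. So by (a) there is an $\varepsilon$ such that, with $H=H_{P,\varepsilon}$, no $H$-bridge of any length stays in $S$.

Choose $\tau_j$ recursively, let $\delta_j$ and $T^j$ be given by Lemma 3.4(b) for the length $\tau_j$, and require
$$\tau_{j+1}\le\tau_j/2,\qquad \Gamma\cap\{t\le2\tau_{j+1}\}\subseteq T^j\cap\{d_S(x)<\delta_j/2\}.\tag{6}$$
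Put $h_j=\delta_j/16$ and $z_j=\sum_{i>j}h_i$. For $j\ge1$ define
$$A_j=\{(t,z_j,x):(t,x)\in\Gamma\cap T^j,\ d_S(x)\le\delta_j/2\},$$
$$B_j=\big(A_j\cap\{d_S(x)=\delta_j/2\}\big)+\{(r,r,v):0\le r\le h_j,\ |v|\le4r\}.$$
These compact sets shrink to the origin, so $T=\{0\}\cup\bigcup_j(A_j\cup B_j)$ is compact.

On $B_j$ we have $d_S(x)\ge\delta_j/4$. Thus $z$ takes only the values $z_j$ and $0$ on $T\cap(\mathbb R^2\times S)$, and it vanishes only at the origin. The origin is therefore a component of this intersection.

Let $G(\sigma,q)=\hat H(q)-|\sigma|$. We check that $T$ is $G$-stable on $\{0<z<z_0\}$. There are three cases.

1. At a point of $A_j$ with $d_S(x)<\delta_j/2$, every Bouligand normal $(s,\sigma,q)$ satisfies $s+\hat H(q)\le0$, by Lemmas 3.4(b) and 3.1(b).
2. At a point of $B_j$ with $z<z_{j-1}$, all vectors $(1,1,v)$ with $|v|\le4$ are tangent. Hence $s+G(\sigma,q)\le s+\sigma+4|q|\le0$. This case includes the remaining points of $A_j$.
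3. A point of $B_j$ with $z=z_{j-1}$ and $j\ge2$ has $(t,x)\in\Gamma$ and $t\le2\tau_j$. By (6), it falls under case 1 for $A_{j-1}$.

Since $A_j$ contains $(t,z_j,0)$ for small $t>0$, Lemma 3.1(d) gives stability at the origin. Suppose now that $(s,\sigma,q)\in N^{Mo}_0T$, $p\in P$, and $(s,\sigma,q+p)=(\alpha,0,0)$ with $\alpha\ge0$. Then
$$0\ge s+G(\sigma,q)=\alpha+\varepsilon|p|.$$
So $(1,0,0)$ is positive on $(N^{Mo}_0T,\{0\}\times P)$. □

Part (a) also gives a normal form. Up to widening of the polar, every WDC approximation comes from a compact subset of $\mathbb R\times S$ by linear projection.

**Nonseparation alone.**

**Theorem 4.6** *There are two pairs in $\mathbb R$, with compact sets, each of which belongs to a Type L theory with* (NS), *although no such theory contains both.*

*Proof.* Let $\rho_n=2^{-n^2}$. The intervals $I_n=[\rho_n/n,n\rho_n]$ are pairwise disjoint. For $i=0,1$, let $S_i$ consist of $0$ and the $I_n$ with $n\equiv i\pmod 2$. Let $P=\,]-\infty,0]$. Then $1$ is positive on $(P,P)$, whereas $S_0\cap S_1=\{0\}$. So no theory with (NS) contains both $(S_0,P)$ and $(S_1,P)$.

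Define a class $\mathcal T_i$ by weakening Definition 4.1: for every $\varepsilon$ and every $M\ge1$, require bridges only of the lengths in $[\rho_n/M,M\rho_n]$, for all large $n\equiv i$. The proof of Proposition 4.2 changes lengths only by constant factors, so it applies to $\mathcal T_i$. The proofs of Theorems 4.3 and 4.4(a) then give their conclusions for a sequence $r\downarrow0$. Thus $\mathcal T_i$ is a Type L theory with (NS).

The set $\{0\le t\le\tau,\ \varepsilon t\le x\le t\}$ has the tangent vectors $(1,\varepsilon)$ and $(1,1)$ at each point with $t<\tau$, so it is an $H_{P,\varepsilon}$-bridge. It ends in $I_n$ if $\tau\in[\rho_n/M,M\rho_n]$ and $n\ge M/\varepsilon$. Hence $(S_i,P)\in\mathcal T_i$. □

**Bridge pairs that are not limiting WDC pairs.** In both examples $X=\mathbb R^k\times\mathbb R$, and $P=\{0\}\times\mathbb R$ is the polar of the horizontal hyperplane. A closed set is $H_{P,\varepsilon}$-stable at any point where the following holds.

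(T) For each $v\in\mathbb R^k$ with $|v|\le1$, some vector $(1,v,u)$ with $|u|\le\varepsilon$ is a Bouligand tangent.

**Example 4.7** Let $k\ge1$, $\mathcal A=\{-2,\dots,2\}^k$, $b=6^k$, and $\ell(a)=\sum_{i=1}^k5^{i-1}a^i$ for $a\in\mathcal A$. Put
$$S=\Big\{\sum_{j\ge1}\big(2^{-j}a_j,\ b^{-j}\ell(a_j)\big):a_j\in\mathcal A\Big\}.$$
The integer-valued map $\ell$ is injective, and its values differ by at most $5^k-1<b-1$. So the last coordinate determines all the digits, and $S$ is a Cantor set. We show that $(S,P)$ is a bridge pair.

Given a word $a_1,\dots,a_j$ with partial sums $(\xi_i,\eta_i)$, form the piece consisting of all $(t,x,y)$ such that, for some $r\in[0,2^{-j-1}]$,
$$t=-2^{-j}+r,\qquad |x-\xi_j|_\infty\le2^{-j-1}+r,\qquad y=\eta_{j-1}+2^{j+1}r\,b^{-j}\ell(a_j).$$
At $r=2^{-j-1}$ we have $y=\eta_j$ and $|x-\xi_j|_\infty\le2^{-j}$. Some digit $a_{j+1}$ then gives $|x-\xi_{j+1}|_\infty\le2^{-j-2}$. So each final point of a piece is an initial point of another.

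Let $2^{-n-1}<\tau\le2^{-n}$. Take the closure of the union of the pieces for all words beginning with $n$ zero digits. This set contains $(-\tau,0,0)$, and its section at $t=0$ lies in $S$. The vertical speeds are at most $2\cdot5^k(2/b)^n$, so (T) holds on $\{t<0\}$ once $n$ is large. Translating time by $\tau$ and intersecting with $\Gamma$ gives the bridge.

By contrast, if $(S,Q)$ is a limiting WDC pair, then $Q=X$. Indeed, any $\mu\notin Q$ would be positive on $(Q,\{0\})$, and (LA) would put an arc in $S$. In particular $N^{Mo}_0S=X$. Every Boltyanskii cone of $S$ is $\{0\}$ as well, because continuous maps from convex sets into $S$ are constant. □

**Example 4.8** Let $k=2$, let $e_1,\dots,e_4$ be the vectors $(\pm1,0),(0,\pm1)$, and put
$$S=\bigcup_{i=1}^4\{(x,i|x|^2):x\cdot e_i\ge0\}.$$
Start with the set $\{(t,x,0):0\le t\le\tau,\ |x|\le2(\tau-t)\}$. If $0\le t_0<\tau$ and $|x_0|=2(\tau-t_0)$, then $x_0\cdot e_i\ge\tau-t_0$ for some $i$. For every such triple $(t_0,x_0,i)$, add the set
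$$\Big\{\Big(t,x,\ i|x|^2\frac{t-t_0}{\tau-t_0}\Big):t_0\le t\le\tau,\ |x-x_0|\le t-t_0\Big\}.$$
The union is compact, its last section lies in $S$, and (T) holds on $\{t<\tau\}$ if $60\tau\le\varepsilon$. So $(S,P)$ is a bridge pair.

Now let $\zeta(t)=t(\cos\log t,\sin\log t)$, $\zeta(0)=0$, and $T=\{(t,\zeta(t),y):t\ge0,\ y\in\mathbb R\}$. The normals $(s,q,q')$ to $T$ satisfy $q'=0$ and $s\le\sqrt2|q|$. So $(1,0,0)$ is positive on $(N^{Mo}_0T,\{0\}\times P)$. But $T\cap(\mathbb R\times S)$ consists of the origin and disjoint compact arcs in $\{t>0\}$, each open and closed in the intersection. Hence (CN) fails, and $(S,P)$ is not a limiting WDC pair. □

## 5 The maximum principle

Consider a system $\dot\xi=f(\xi,\eta,t)$ on an open subset of $\mathbb R^m$, with an admissible reference pair $(\xi_*,\eta_*)$ on $[a,b]$. We make the assumptions of [15, §5].

(H1) The vector fields corresponding to $\eta_*$ and to each constant control are measurable in $t$. Near $\xi_*$ they are bounded and Lipschitz in the state, with integrable bounds.

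(H2) Given finitely many control values, substituting them for $\eta_*$ on disjoint measurable sets of sufficiently small total measure produces an admissible control.

(H3) $F$ is an $X$-valued map, Lipschitz near $\xi_*(b)$, with $F(\xi_*(b))=0$, and $\Lambda$ is a Warga derivate container of $F$ at $\xi_*(b)$.

Let $\mathcal R$ be the set reachable from $\xi_*(a)$ over $[a,b]$. Given $\mu\ne0$ and a closed cone $P$, a $(\mu,P)$***-multiplier*** consists of $\pi_0\ge0$, $\nu\in X$, $\lambda\in\Lambda$, and a measurable selection $L(t)$ of the Clarke Jacobian $\partial_xf(\xi_*(t),\eta_*(t),t)$, subject to three conditions.

I. The solution of $\dot\pi=-L^\dagger\pi$, $\pi(b)=\lambda^\dagger\nu$ satisfies
$$\pi(t)\cdot f(\xi_*(t),u,t)\le\pi(t)\cdot f(\xi_*(t),\eta_*(t),t)$$
for every control value $u$ and every common Lebesgue time $t$ of these two fields along $\xi_*$.

II. $\pi_0\mu-\nu\in P$.

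III. $(\pi_0,\nu)\ne(0,0)$.

We use two facts established in the proof of [15, Theorem 5.1], neither of which involves the target set. That proof associates a compact set $\mathcal Q_{\mathcal F}$ of linear maps $\mathbb R^N\to\mathbb R^m$ with each finite family $\mathcal F$ of $N$ needle variations at distinct times. Put
$$P_{\mathcal F}=\{\nu:Q^\dagger\lambda^\dagger\nu\in-\mathbb R^N_+\text{ for some }\lambda\in\Lambda,\ Q\in\mathcal Q_{\mathcal F}\}.$$

(F1) Each $(F(\mathcal R),P_{\mathcal F})$ is a WDC pair.

(F2) Fix $\mu$ and $P$. If for each $\mathcal F$ some $\pi_0\ge0$ and $\nu\in P_{\mathcal F}$ satisfy II and III, then a $(\mu,P)$-multiplier exists.

### 5.1 The maximum principle for set separation

**Theorem 5.1** *Assume* (H1)–(H3). *Let $(S,P)$ be a bridge pair and let $\mu\ne0$. Suppose that, for some neighborhood $U$ of $0$, the set $\mu\cdot(F(\mathcal R)\cap S\cap U)$ contains no interval $[0,\delta]$ with $\delta>0$. Then a $(\mu,P)$-multiplier exists. In particular, one exists for every $\mu\neq0$ if $0$ is isolated in $F(\mathcal R)\cap S$.*

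*Proof.* By (F1), Proposition 4.2 and Theorem 4.4(a), $\mu$ is not positive on any $(P_{\mathcal F},P)$. So for each $\mathcal F$ we have $\nu+p=\pi_0\mu$, with $\nu\in P_{\mathcal F}$, $p\in P$ and $\pi_0\ge0$ not all zero. Conditions II and III follow, and (F2) applies. □

### 5.2 The maximum principle for optimal control

**Theorem 5.2** *Assume* (H1)–(H3), *and let $(S,P)$ be a bridge pair. Suppose that $(\xi_*,\eta_*)$ minimizes $\varphi(\xi(b))$ subject to $\xi(a)=\xi_*(a)$ and $F(\xi(b))\in S$, where $\varphi$ is Lipschitz near $\xi_*(b)$. Let $\tilde\Lambda$ be a Warga derivate container of $(\varphi,F)$ there. Then there are $(\theta,\lambda)\in\tilde\Lambda$, a selection $L$, and $(\pi_0,\nu)\neq(0,0)$ with $\pi_0\ge0$ and $-\nu\in P$, such that Condition* I *holds with the terminal value $\pi(b)=\lambda^\dagger\nu-\pi_0\theta$.*

*Proof.* Apply Theorem 5.1 to the map $(\varphi-\varphi(\xi_*(b)),F)$, the pair $(\mathbb R\times S,\{0\}\times P)$, and $\mu=(-1,0)$. By optimality, $\mu$ takes no positive value on the intersection. For the resulting covector $(\nu_0,\nu)$, Condition II says that $\nu_0=-\pi_0$ and $-\nu\in P$. □

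Thus the Cantor target of Example 4.7 gives the same transversality condition as a hyperplane. For this target, the condition $-\nu\in\mathcal C^\perp$ of [15, Theorem 5.6] is vacuous for every WDC approximating multicone $\mathcal C$.

### 5.3 A converse of Theorem 5.1

By Proposition 4.2, Theorem 5.1 continues to hold when any closed constraint, with its Mordukhovich cone, is adjoined to the target. For Borel sets this property characterizes bridge pairs.

**Theorem 5.3** *Suppose that $S$ is Borel and $(S,P)$ is not a bridge pair. Then there is a compact set $T\ni0$ such that the assertion of Theorem 5.1 is false for the pair $(T\times S,N^{Mo}_0T\times P)$. It fails for the system $\dot\xi=u$, $|u|\le1$, with a linear map $F$.*

*Proof.* Take $T$ and $\tau_j$ from Theorem 4.4(b). Use the state space $\mathbb R\times X$, all measurable controls on $[0,1]$, and the zero reference trajectory. Let $F(r,x)=(r,x,x)$, $\Lambda=\{F\}$, and $\mu=(1,0,0)$. Then $\mu$ omits every value $\tau_j$ on $F(\mathcal R)\cap(T\times S)$.

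Suppose that a multiplier exists. Condition I gives $F^\dagger\nu=0$. By II, $\pi_0\mu-\nu=(s,q,p)$ with $(s,q)\in N^{Mo}_0T$ and $p\in P$. Applying $F^\dagger$, we get $(s,q)+(0,p)=\pi_0(1,0)$. Since $(1,0)$ is positive on $(N^{Mo}_0T,\{0\}\times P)$, all these terms vanish. Hence $(\pi_0,\nu)=(0,0)$, contradicting III. □

## References

[1] Bivas, M., M. Krastanov and N. Ribarska, "On strong tangential transversality." arXiv:1810.01814.

[2] Bonatti, C., and L. J. Díaz, "Persistent nonhyperbolic transitive diffeomorphisms." Ann. of Math. **143** (1996), pp. 357–396.

[3] Bressan, A., "On the intersection of a Clarke cone with a Boltyanskii cone." SIAM J. Control Optim. **45** (2007), pp. 2054–2064.

[4] Cardaliaguet, P., "A differential game with two players and one target." SIAM J. Control Optim. **34** (1996), pp. 1441–1460.

[5] Ioffe, A. D., "Approximate subdifferentials and applications. I." Trans. Amer. Math. Soc. **281** (1984), pp. 389–416.

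[6] Ishii, H., "Perron's method for Hamilton–Jacobi equations." Duke Math. J. **55** (1987), pp. 369–384.

[7] Krasovskii, N. N., and A. I. Subbotin, *Game-Theoretical Control Problems.* Springer, New York, 1988.

[8] Martin, D. A., "Borel determinacy." Ann. of Math. **102** (1975), pp. 363–371.

[9] Mordukhovich, B. S., *Variational Analysis and Generalized Differentiation, I.* Springer, Berlin, 2006.

[10] Motta, M., M. Palladino and F. Rampazzo, "Minimizers that are not impulsive minimizers and higher order abnormality." arXiv:2603.11302.

[11] Palladino, M., and F. Rampazzo, "A geometrically based criterion to avoid infimum-gaps in optimal control." arXiv:1909.05385.

[12] Rockafellar, R. T., and R. J-B. Wets, *Variational Analysis.* Springer, Berlin, 1998.

[13] Schmidt, W. M., "On badly approximable numbers and certain games." Trans. Amer. Math. Soc. **123** (1966), pp. 178–199.

[14] Subbotin, A. I., *Generalized Solutions of First-Order PDEs.* Birkhäuser, Boston, 1995.

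[15] Sussmann, H. J., "Set separation, approximating multicones, and the Lipschitz maximum principle." J. Differential Equations **243** (2007), pp. 448–488.
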